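# Global Minimization of Sparse Twice Continuously Differentiable Functions with Quadratic Growth by Refinement without Branching: Block Spline Underestimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the global minimization over a box of a sum of C² terms in n variables, each variable interacting with a bounded number of others. The function may have exponentially many local minima, but it is assumed to grow quadratically away from its set of global minimizers. The ratio of a Gerschgorin bound on the Hessian to the growth constant is denoted by κ. An underestimator built from overlapping blocks of variables and piecewise quadratic perturbations is refined without branching. Accuracy ε per variable is reached in $2^{O(\kappa\log\kappa)}\,n\log(1/\varepsilon)$ operations when the interaction graph is planar or excludes a fixed minor, and in $2^{O(\kappa^{d-1}\log\kappa)}\,n\log(1/\varepsilon)$ operations on d-dimensional meshes. The treewidth need not be bounded. When the minimizer is unique, a rigorous lower bound certifies the answer. The method extends to nonconvex equality constraints under quadratic growth of an exact penalty function and a uniform constraint qualification. Under the nonuniform exponential time hypothesis, the powers of κ in the exponents are optimal for planar graphs and for meshes with d ≥ 2. Under the same hypothesis, a subgraph-closed class of bounded degree admits running time $2^{\kappa^{O(1)}}(n\log(1/\varepsilon))^{O(1)}$ if and only if it has strongly sublinear separators.

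**Key words:** αBB, Computational complexity, Global optimization, Quadratic growth, Sparsity, Splines

## 1. Introduction

This paper investigates when the global minimum of a large, sparse, nonconvex C² function can be found and verified without branching. The αBB method (Maranas and Floudas, 1994; Adjiman et al., 1998) bounds such a function from below by subtracting a quadratic perturbation, and improves the bound by splitting the domain. Meyer and Floudas (2005) replaced the quadratic by a spline with separate knots for each variable. Their motivation was a chain of constraints, each involving two consecutive variables. There a branching step improves only the few relaxations that contain the branching variable, so they sought relaxations that could be refined with no branching.

Their underestimator shrinks the search tree but does not remove it. Even around a nondegenerate minimizer, the standard estimates of the number of boxes are exponential in the dimension unless the relaxation error is already small (Du and Kearfott, 1994; Wechsung et al., 2014). We ask for which sparsity patterns refinement can replace branching altogether, and at what cost.

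Consider the problem

$$f^*=\min_{x\in X} f(x),\qquad f=\sum_t f_t ,$$

where $X\subset\mathbb R^n$ is a box with sides of length at most one and the terms $f_t$ are C². The *interaction graph* $G$ on $V=\{1,\dots,n\}$ joins two variables when they occur in a common term. Throughout, its maximum degree is at most a fixed constant Δ. As in αBB, a Gerschgorin bound is available:

$$H_{ij}:=\max_X|\partial_i\partial_j f|,\qquad \sum_j H_{ij}\le L\quad\text{for all } i. \tag{1}$$

Let $X^*$ be the set of global minimizers. We say that $f$ has *condition number* at most $\kappa\ge2$ if

$$f(x)-f^*\ \ge\ \frac L\kappa\,\operatorname{dist}(x,X^*)^2\quad\text{for all }x\in X. \tag{2}$$

Condition (2) does not exclude spurious local minima. It holds with κ independent of $n$, for instance, for a sum of squares $\|g(x)\|^2$ of uniformly bounded, uniformly smooth sparse residuals with $g(x^*)=0$ and $\|g(x)\|\ge\sigma\|x-x^*\|$ for a fixed $\sigma>0$.

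Table 1 summarizes the cost of finding $x$ with $f(x)-f^*\le\varepsilon nL$ under (1) and (2). If the minimizer is unique, a rigorous lower bound of the same accuracy is also obtained. In the first two rows, for fixed κ, the dependence on $n$ and ε is that of gradient descent on a strongly convex function.

*Table 1.* Complexity on graphs of bounded degree (Theorems 5.4 and 7.3). The last column assumes the nonuniform exponential time hypothesis, and "poly" is any polynomial in $n$ and $\log(1/\varepsilon)$.

| Interaction graph | Achieved | Impossible |
|---|---|---|
| Mesh of dimension $d$ | $2^{O(\kappa^{d-1}\log\kappa)}\,n\log\frac1\varepsilon$ | $2^{O(\kappa^{a})}\,$poly, $0<a<d-1$ |
| Planar | $2^{O(\kappa\log\kappa)}\,n\log\frac1\varepsilon$ | $2^{O(\kappa^{a})}\,$poly, $0<a<1$ |
| Subgraph-closed class with strongly sublinear separators | $2^{\kappa^{O(1)}}n^{O(1)}\log\frac1\varepsilon$ | |
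| Any other subgraph-closed class | | $2^{\kappa^{O(1)}}\,$poly |

The closest global guarantees for sparse continuous problems rest on treewidth. Bienstock and Muñoz (2018) gave linear programming approximations whose size is a power of $1/\varepsilon$ determined by the treewidth. Bhathena et al. (2026) obtained linear time for convex quadratic problems with indicators, under bounded treewidth together with margin and volume growth conditions. Del Pia and Khajavirad (2026) showed that minimization over a box is strongly NP-hard for quadratics of treewidth two and for quartics on a path. Some assumption like (2) is therefore needed for a logarithmic dependence on ε. Decay of sensitivity and overlapping Schwarz methods (Shin et al., 2022; Na et al., 2022) exploit conditioning, but for nonconvex problems their conclusions are local. We know of no earlier bound for global nonconvex minimization under (2) that is linear in $n$ and $\log(1/\varepsilon)$ on graphs of unbounded treewidth.

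Several of our tools come from discrete optimization. The covers of Section 2 are those of the shifting technique of Baker (1994), in the fractional form of Dvořák (2016); see also Romero et al. (2023). That approximation schemes can become exact on stable discrete instances was shown by Angelidakis et al. (2019) and Friggstad et al. (2019). Knots concentrated near an incumbent were used by Nagarajan et al. (2019). Our hardness proof builds on ideas of Marx (2007, 2010) and Paradise (2020).

The paper is organized as follows. Section 2 defines the underestimator and Section 3 proves its properties. Section 4 describes its refinement. The covers are constructed in Section 5, which ends with the main upper bound. Constraints are treated in Section 6, and the hardness results are proved in Section 7.

## 2. A Block Spline Underestimator

In Sections 2–4 we divide $f$ by $L$, so that $L=1$. The norm $\|\cdot\|$ is Euclidean. Terms with the same variables are merged, so each variable occurs in $O(1)$ terms. Fix a parameter $\delta\le1/16$ that is a power of 4.

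**DEFINITION.** A *$(\delta,s,w)$-cover of length $k$* is a list $U_1,\dots,U_k\subseteq V$ with two properties:

- each vertex is absent from at most $\delta k$ of the sets;
- each connected component of each induced graph $G[U_j]$ has at most $s$ vertices and is supplied with a tree decomposition of width at most $w$.

These components, listed with multiplicity, are the *blocks*.

By removing further vertices from the sets, we arrange that every vertex lies in exactly $p:=k-\lfloor\delta k\rfloor\ge k/2$ blocks. There are then at most $pn$ blocks.

For $S\subseteq V$ let

$$D_S(y;x):=f(y_S,x_{V\setminus S})-f(x)$$

be the change in $f$ when only the variables in $S$ move from $x$ to $y$. The underestimator at an incumbent $x$ is

$$\phi(y):=f(x)+\frac1p\sum_B\Big(D_B(y;x)-\delta\|y_B-x_B\|^2\Big). \tag{3}$$

It need not be convex. Its summands will be bounded separately, by means of knots.

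A *scale* is a power of two, $r\le2$. Let $J$ be the least integer with $4^J\ge s$. The *knots* of variable $i$ at scale $r$ are the points

$$x_i+a\sqrt\delta\,2^{-j}r,\qquad j=0,\dots,J,\quad a\in\mathbb Z,\quad |a|\le1/\sqrt\delta,$$

projected onto the range of that variable. There are at most $N:=(J+1)(2/\sqrt\delta+1)$ of them. Their product over $i\in B$ is a grid $Z(B,x,r)$. If $\|y_B-x_B\|_\infty\le r$, let $[a_i,b_i]$ be a shortest interval between knots that contains $y_i$, and define the piecewise quadratic perturbation

$$q(y):=\tfrac12\sum_{i\in B}(y_i-a_i)(b_i-y_i).$$

For a smallest scale $h$, called the *resolution*, put

$$m_B:=\min_{h\le r\le 2}\ \min_{z\in Z(B,x,r)}\Big(D_B(z;x)-2\delta\|z-x_B\|^2\Big),$$

$$\mathrm{LB}(x,h):=f(x)+\frac1p\sum_B m_B-\frac{\delta nh^2}{8}. \tag{4}$$

The variables of a term that lie in $B$ form a clique, so they lie in one bag of the tree decomposition. Dynamic programming therefore performs each grid minimization in $s^{O(1)}N^{w+1}$ *operations*, by which we mean arithmetic operations, comparisons and evaluations of single terms.

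**Illustration 1:** On $[0,1]^n$ consider the chain

$$f(x)=\sum_i x_i^2\Big((x_i-1)^2+\tfrac1{16}\Big)+\sum_i f_i(x_i,x_{i+1}),$$

where the $f_i$ are nonnegative, vanish at the origin and have uniformly bounded second derivatives. Since $f(x)\ge\|x\|^2/16$, the condition number is bounded independently of $n$. Each univariate term has a second strict local minimum near 0.93, so for weak couplings there are at least $2^n$ local minima. A cover of length $k=1/\delta$ is obtained by letting $U_j$ omit the indices congruent to $j$ modulo $k$. Its blocks are runs of fewer than $k$ variables, and $w=1$.

## 3. Properties of the Underestimator

Lemma 3.1 shows that $f(y)-2\delta\|y-x\|^2\le\phi(y)\le f(y)$. Thus the coefficient of the quadratic error is set by the cover, and can be reduced without reducing the domain.

**LEMMA 3.1.** *For all $x,y\in X$,*

$$\Big|f(y)-f(x)-\frac1p\sum_BD_B(y;x)\Big|\le\delta\|y-x\|^2 .$$

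*Proof.* Write $e=y-x$ and $D_S=D_S(y;x)$. For $i\in S$ let

$$\gamma_i(S)=D_{S\cap\{1,\dots,i\}}-D_{S\cap\{1,\dots,i-1\}},$$

so that $D_S=\sum_{i\in S}\gamma_i(S)$. Both $\gamma_i(S)$ and $\gamma_i(V)$ measure the effect of moving variable $i$ from $x_i$ to $y_i$. The other variables differ between the two only at indices $l<i$ outside $S$. Hence

$$|\gamma_i(S)-\gamma_i(V)|\le\sum_{l<i,\ l\notin S}H_{il}|e_i||e_l| .$$

Sum over $S=U_1,\dots,U_k$ and $i\in S$. Each $i$ occurs $p$ times and each $l$ is absent at most $\delta k$ times, so by (1)

$$\Big|\sum_jD_{U_j}-pD_V\Big|\le\delta k\sum_{l<i}H_{il}|e_i||e_l|\le\tfrac12\delta k\|e\|^2 .$$

No term involves two components of $G[U_j]$, so $D_{U_j}$ is the sum of $D_B$ over these components. Divide by $p\ge k/2$. □

Next we bound the error made by restricting a block to its knots.

**LEMMA 3.2.** *If $y\in X$ and $\|y_B-x_B\|_\infty\le r$, there is a random point $z\in Z(B,x,r)$ with mean $y_B$ such that*

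$$\mathbb E\,D_B(z;x)-D_B(y;x)\le q(y)\le\frac\delta2\|y_B-x_B\|^2+\frac{\delta r^2}8 .$$

*Proof.* Round the coordinates independently, $y_i$ to $a_i$ or $b_i$, preserving their means. Since $H_{ii}\le1$, rounding coordinate $i$ raises the expected value of $f$ by at most half its variance $(y_i-a_i)(b_i-y_i)$. This gives the first inequality.

By the choice of knots, $b_i-a_i\le\sqrt\delta\max\{2|y_i-x_i|,\,2^{-J}r\}$. The second inequality follows from $q(y)\le\frac18\sum_i(b_i-a_i)^2$ and $|B|\le4^J$. □

The validity of (4) depends only on (1). Its tightness uses growth from a single point.

**PROPOSITION 3.3.** *For every $x\in X$ and every resolution $h$, $\mathrm{LB}(x,h)\le f^*$. If, for some number $m$ and point $x^*$, we have $f(z)\ge m+4\delta\|z-x^*\|^2$ on $X$, then*

$$f(x)-\mathrm{LB}(x,h)\le4\,(f(x)-m)+\delta nh^2/8 .$$

*Proof.* Fix $y\in X$ and a block $B$, and let $r\ge h$ be the smallest scale with $\|y_B-x_B\|_\infty\le r$. Then $r^2\le4\|y_B-x_B\|^2+h^2$. The point $z$ of Lemma 3.2 has $\mathbb E\|z-x_B\|^2\ge\|y_B-x_B\|^2$, so

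$$m_B\le D_B(y;x)-\delta\|y_B-x_B\|^2+\delta h^2/8 .$$

Summing over the blocks gives $\mathrm{LB}(x,h)\le\phi(y)\le f(y)$.

For the second claim, fix $j$. Let $z$ agree with a minimizer defining $m_B$ on each component $B$ of $G[U_j]$, and with $x$ elsewhere. The sum of $m_B$ over these components is

$$f(z)-f(x)-2\delta\|z-x\|^2\ \ge\ m-f(x)-4\delta\|x-x^*\|^2\ \ge\ -2(f(x)-m).$$

Sum over $j$ and use $k/p\le2$. □

## 4. Refinement without Branching

### 4.1. STORAGE AND REUSE OF BLOCK TESTS

A *test* of a pair $(B,r)$ minimizes $D_B(z;x)$ over $Z(B,x,r)$. If the minimum is less than $-\delta r^2/2$, then $x_B$ is replaced by a minimizer. This is a *move of scale $r$*. Otherwise the test is *passed*. By Lemma 3.2, a test passed at a point $x'$ proves that

$$D_B(y;x')\ge-\tfrac12\delta\|y_B-x'_B\|^2-\tfrac58\delta r^2\quad\text{whenever }\|y_B-x'_B\|_\infty\le r. \tag{5}$$

Large moves may be needed at any time, but repeating all tests at all scales would be too costly. A passed test is therefore reused until the surroundings of its block have moved appreciably on its own scale.

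Each block has a counter $\omega_B$, initially zero. Let $c$ be the largest power of two with $c\le\delta/(4s)$. A *round at resolution $h$* is the following procedure.

1. Mark the pair $(B,h)$ for every block $B$.
2. While some pair is marked, unmark it and test it.
3. After each move of scale $r$ in $B$, add $r$ to the counter of every block that meets $B$ or is adjacent to it, including $B$ itself. Whenever $\lfloor\omega_{B'}/(cr')\rfloor$ changes for a block $B'$ and a scale $r'\ge h$, mark $(B',r')$.

The first round has $h=2$. Each later round keeps the resolution or halves it. The next result describes the outcome of a round and does not use (2).

**PROPOSITION 4.1.** *At the end of a round at resolution $h$, the incumbent $x$ satisfies*

$$f(x)\le f(y)+34\,\delta\|y-x\|^2+2\delta nh^2\quad\text{for all }y\in X. \tag{6}$$

*Proof.* We show by induction on the scale $r\ge h$ that

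$$D_B(y;x)\ge-\delta\|y_B-x_B\|^2-2\delta r^2\quad\text{whenever }\|y_B-x_B\|_\infty\le r/2. \tag{7}$$

The last test of $(B,r)$ was passed, at some point $x'$, and $\omega_B$ has since advanced by less than $cr$. If $r=h$, that test took place in the present round, in which every move has scale at least $h$. So neither $B$ nor its neighbours have moved, and (7) follows from (5).

Let $r>h$. On $B$ and its neighbours, $x$ and $x'$ differ by at most $cr$ in each coordinate. By (1), the function $\psi(y_B)=f(y_B,x_{V\setminus B})-f(y_B,x'_{V\setminus B})$ satisfies

$$|\partial_i\psi|\le cr\quad\text{for all } i\in B. \tag{8}$$

Now

$$D_B(y;x)=D_B(y;x')+\big(\psi(y_B)-\psi(x'_B)\big)+D_B(x';x).$$

We bound the three terms in turn.

- Since $\|y_B-x'_B\|_\infty\le r$, (5) bounds the first below by $-\delta\|y_B-x_B\|^2-\delta sc^2r^2-\frac58\delta r^2$.
- By (8), the second is at least $-scr^2\ge-\frac14\delta r^2$.
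- Since $cr\le r/4$, (7) at scale $r/2$ bounds the third below by $-\delta sc^2r^2-\frac12\delta r^2$.

As $sc^2\le1/16$, this proves (7).

For arbitrary $y$, take the smallest scale $r\ge h$ with $\|y_B-x_B\|_\infty\le r/2$. Then $r^2\le16\|y_B-x_B\|^2+h^2$, and so

$$D_B(y;x)\ge-33\,\delta\|y_B-x_B\|^2-2\delta h^2 .$$

Lemma 3.1 now gives (6). □

**PROPOSITION 4.2.** *Let $A\ge1$. If the objective decreases by at most $Anh^2$ in each round, where $h$ is the resolution of that round, then $T$ rounds and one evaluation of (4) take $(Aks/\delta)^{O(1)}N^{w+1}\,nT$ operations.*

*Proof.* A move of scale $r\ge h$ gains more than $\delta rh/2$. Hence the scales of the moves in one round sum to at most $2Anh/\delta$. A move affects at most $(\Delta+1)sk$ counters, so the total advance of the counters in the round is $O(Asknh/\delta)$.

The number of changes of $\lfloor\omega_B/(cr)\rfloor$ is at most $1+\omega/(cr)$, where ω is the advance of $\omega_B$ in the rounds with $h\le r$. Sum over blocks and scales. There are at most $T$ scales and $\sum_{r\ge h}1/r\le2/h$, so the total number of changes is $O(As^2k\,nT/\delta^2)$. Step 1 adds at most $knT$ marks, and every test consumes a mark.

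The scales affected by one increment form an initial segment $h,2h,4h,\dots$, so they are found in time proportional to their number. Finally, (4) needs at most $knT$ grid minimizations. □

### 4.2. CONVERGENCE

**PROPOSITION 4.3.** *Suppose that (2) holds, that $\delta\le1/(68\kappa)$, and that a $(\delta,s,w)$-cover of length $k$ is given. For $0<\varepsilon\le1/2$, a point $x$ with $f(x)-f^*\le\varepsilon n$ is found in*

$$(ks/\delta)^{O(1)}N^{w+1}\,n\log(1/\varepsilon)$$

*operations. If the minimizer is unique, then also $f(x)-\mathrm{LB}(x,h)\le\varepsilon n$ at the final resolution $h$.*

*Proof.* Let $\sigma_i$ be the secant slope of $f$ along an edge of $X$ in direction $i$. By (1), $|\partial_if-\sigma_i|\le1$ on $X$. Start at a vertex of $X$ minimizing $\sigma\cdot x$. Its value is at most $f^*+n$.

Halve the resolution after each round. Apply (6) with $y$ a minimizer nearest to $x$. By (2), $34\delta\|y-x\|^2\le\frac12(f(x)-f^*)$, so at the end of each round

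$$f(x)-f^*\le4\delta nh^2 .$$

Thus Proposition 4.2 applies with $A=1$. Stop after the first round with $h^2\le\varepsilon$. If the minimizer is unique, Proposition 3.3 with $m=f^*$ gives $f(x)-\mathrm{LB}(x,h)\le17\delta nh^2\le\varepsilon n$. □

## 5. Construction of the Covers

### 5.1. MESHES AND MINOR-FREE GRAPHS

A *$d$-dimensional mesh* is a graph whose vertices are given as distinct points of $\mathbb Z^d$, with adjacent vertices at $\ell_\infty$-distance at most a fixed integer ρ. Banded problems are the case $d=1$.

**LEMMA 5.1.** *(a) A $d$-dimensional mesh has a cover with $k=O(1/\delta)$, $s=O(\delta^{-d})$ and $w=O(\delta^{1-d})$, computable in $\delta^{-O(1)}n$ operations.*

*(b) A graph of bounded degree that excludes a fixed minor has a cover with $k=\delta^{-O(1)}$, $s=2^{O(1/\delta)}$ and $w=O(1/\delta)$, computable in $2^{O(1/\delta)}n$ operations.*

*Proof.* (a) Let $k=\lceil d/\delta\rceil$. Let $U_j$ omit the points $a$ with $\lfloor a_l/\rho\rfloor\equiv j \pmod k$ for some coordinate $l$. Each point is omitted at most $d$ times. Each component lies in a cube of side $k\rho$, and consecutive slabs of thickness $\rho+1$ form a tree decomposition of it.

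(b) We use two known results. Klein et al. (1993) proved that there are constants $t$ and $C$, depending only on the excluded minor, with the following property. If one passes $t$ times in succession to a component of the subgraph induced by at most $R$ consecutive levels of a breadth-first search, then any two remaining vertices are within distance $CR$ in $G$. Dujmović et al. (2022) proved that minor-free graphs of bounded degree have bounded layered treewidth. In particular, their balls of radius $O(R)$ have treewidth $O(R)$.

Take $R=\lceil t/\delta\rceil$ and form one set $U$ for each sequence of $t$ residues modulo $R$. At stage $i$, search each current component and delete the levels in the $i$th residue class. A vertex is deleted for at most a fraction $t/R$ of the sequences. The components have $\Delta^{O(R)}$ vertices and treewidth $O(R)$. A decomposition of width $O(R)$ is found in $2^{O(R)}$ operations per vertex (Bodlaender et al., 2016). □

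### 5.2. GRAPHS WITH SMALL SEPARATORS

A subgraph-closed class has *strongly sublinear separators* if, for some $\beta<1$, its $n$-vertex members have balanced separators of size $O(n^\beta)$. Equivalently, they have treewidth $O(n^\beta)$ for some $\beta<1$. For such classes of bounded degree, Dvořák (2016) proved that covers with bounded components exist. We need the width to be polynomial in $1/\delta$. The next proof obtains this by combining arguments of Plotkin et al. (1994), Dvořák and Norin (2016) and Dvořák (2016, 2022).

**LEMMA 5.2.** *Let $G$ belong to a fixed class of bounded degree with strongly sublinear separators. Given positive vertex weights ν and $0<\theta\le1/4$, one can in polynomial time delete weight at most $4\theta\,\nu(V)$ so that every remaining component has at most $2^{\theta^{-O(1)}}$ vertices and comes with a tree decomposition of width $\theta^{-O(1)}$.*

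*Proof. Equalizing the weights:* We may assume $\Delta\ge1$. Let the level of $v$ be $\lfloor\log_{\Delta/\theta}\nu(v)\rfloor$. Delete every vertex with a neighbour at least two levels higher. This costs at most $\theta\nu(V)$. Then delete the lightest residue class of levels modulo $\lceil1/\theta\rceil$, again at a cost of at most $\theta\nu(V)$. Within a remaining component, the weights differ by a factor of at most $Q=(\Delta/\theta)^{\lceil1/\theta\rceil}$.

*Bounding the size:* Apply balanced separators recursively (Lipton and Tarjan, 1980), computing them within a logarithmic factor (Leighton and Rao, 1999). Deleting at most a fraction $\theta/Q$ of the vertices of each component leaves connected pieces with at most $s=(Q/\theta)^{O(1)}$ vertices. This costs at most $\theta\nu(V)$.

*Bounding the width:* Put $\Lambda=\log_2(sQ)$, $\varphi=\theta/\Lambda$ and $\ell=\lceil2\Lambda/\varphi\rceil+1$. Each piece is processed recursively. A call receives a connected set $K$ and disjoint trees $T_1,\dots,T_t$ outside $K$. The trees have radius at most ℓ, are adjacent to each other and to $K$, and contain all undeleted neighbours of $K$. Initially $K$ is the piece and $t=0$. Perform a breadth-first search of $K$ from any vertex $v$.

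- If its depth exceeds ℓ, some level has weight at most φ times the weight of the lighter of its two sides. Otherwise the weight accumulated from one of the two ends would grow by a factor $1+\varphi$ more than $\Lambda/\varphi$ times, which is impossible. Delete this level and charge it to the lighter side.
- If its depth is at most ℓ, let $T_{t+1}$ consist of $v$ and search paths from $v$ to a neighbour of each $T_i$. Take $T_{t+1}$ out of $K$ without deleting it.

In both cases, recurse on each component of the rest of $K$, retaining the trees adjacent to it.

Each time a vertex is charged, the weight of its set $K$ at least halves. So it is charged at most Λ times, and the total cost is at most $\theta\nu(V)$. The unions of the trees present in each call, including the new tree, are the bags of a tree decomposition of the undeleted vertices.

It remains to bound the largest number $t$ of trees present. There are $t$-vertex graphs of maximum degree three and treewidth $\Omega(t)$ (Grohe and Marx, 2009). By keeping at most three root paths in each tree, we obtain such a graph as a minor of a subgraph of $G$ with at most $t(3\ell+1)$ vertices. Hence $t=O((t\ell)^\beta)$, and $t=\ell^{O(1)}$. The bags have at most $t(t\ell+1)=\theta^{-O(1)}$ vertices. □

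**LEMMA 5.3.** *For such a class, a cover with $k=O(\delta^{-1}\log n)$, $s=2^{\delta^{-O(1)}}$ and $w=\delta^{-O(1)}$ can be computed in time polynomial in $n$ and $1/\delta$.*

*Proof.* Start with unit weights. Apply Lemma 5.2 with $\theta=\delta/12$, record the undeleted set, and double the weights of the deleted vertices. Do this $k=\lceil2\delta^{-1}\log_2n\rceil$ times. A vertex deleted $a$ times has weight $2^a\le n(1+\delta/3)^k$. Hence $a\le\log_2n+\delta k/2\le\delta k$. □

### 5.3. COMPLEXITY OF GLOBAL MINIMIZATION

**THEOREM 5.4.** *Let $G$ have bounded degree, let (1) and (2) hold with given $L$ and κ, and let $0<\varepsilon\le1/2$. A deterministic algorithm finds $x\in X$ with $f(x)-f^*\le\varepsilon nL$ in the following number of operations:*

*(a) $2^{O(\kappa^{d-1}\log\kappa)}\,n\log(1/\varepsilon)$ if $G$ is a mesh of fixed dimension $d$;*

*(b) $2^{O(\kappa\log\kappa)}\,n\log(1/\varepsilon)$ if $G$ is planar or excludes a fixed minor;*

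*(c) $2^{\kappa^{O(1)}}n^{O(1)}\log(1/\varepsilon)$ if $G$ belongs to a fixed class with strongly sublinear separators.*

*If the minimizer is unique, κ need not be given, and the algorithm also returns a lower bound on $f^*$ within $\varepsilon nL$ of $f(x)$. The validity of this lower bound depends only on (1).*

*Proof.* Let δ be the largest power of 4 not exceeding $1/(68\kappa)$. For the covers of Lemmas 5.1 and 5.3 we have $N=\kappa^{O(1)}$, and Proposition 4.3 gives the three bounds.

If the minimizer is unique and κ is unknown, try the values $2,4,8,\dots$ in turn. Abandon a trial if $f$ decreases by more than $Lnh^2$ in a round, and stop when (4) certifies the required accuracy. Proposition 4.2 bounds the cost of every trial, and a trial value less than $2\kappa$ succeeds. □

Every point used differs from a vertex of $X$ by binary fractions with $\kappa^{O(1)}+O(\log(1/\varepsilon))$ digits. When the terms are rational functions of fixed degree with rational data, the bit complexity is therefore polynomial in the operation count and the input length.

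## 6. Nonconvex Constraints

Consider now

$$f^*=\min\{f(x): g(x)=0,\ x\in X\},\qquad g:X\to\mathbb R^m .$$

The graph $G$ also joins variables that share a constraint, and each variable occurs in at most Δ constraints. Inequalities may be written with bounded slack variables, in which case the hypotheses refer to the reformulated problem. We assume the following for a given $K\ge2$.

- **(C1)** On $X$, the C² functions $g_j$, and all first and second partial derivatives of $f$ and the $g_j$, are bounded in absolute value by $K$.
- **(C2)** There is a feasible $x^*$ with $f(x)-f(x^*)+K\|g(x)\|_1\ge\|x-x^*\|^2/K$ on $X$.
- **(C3)** Let $I$ be the set of $i$ for which $x_i^*$ is at least $1/K$ from both bounds. Let $A$ be the Jacobian of $g$ at $x^*$, with the columns outside $I$ replaced by zero. Then $\|A^Tv\|\ge\|v\|/K$ for all $v$.

In this section $C$ denotes computable quantities of size $K^{O(1)}$, independent of $n$. By (C2), $\nabla f(x^*)\cdot e+K\|Ae\|_1\ge0$ for every $e$ supported on $I$. By separation, there is $\lambda^*\in[-K,K]^m$ with $\nabla f(x^*)\cdot e=-\lambda^*\cdot Ae$ for all such $e$.

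Lemma 6.1 provides corrections to the constraint values. It is used in Lemma 6.2 to obtain global estimates for an augmented Lagrangian, in the spirit of Rockafellar (1974), with constants independent of the dimension.

**LEMMA 6.1.** *For $x\in X$ and $v\in\mathbb R^m$ there is $y\in X$ with $\|y-x\|\le K\|v\|$ and*

$$\|g(y)-g(x)-v\|_1+|f(y)-f(x)+\lambda^*\cdot v|\le C\|v\|\big(\|x-x^*\|+\|v\|\big).$$

*Proof.* Let $e=A^T(AA^T)^{-1}v$. It is supported on $I$, with $Ae=v$ and $\|e\|\le K\|v\|$. Let $y$ be the projection of $x+e$ onto $X$. The projection changes coordinate $i$ by at most $|e_i|$, and only if $|x_i+e_i-x_i^*|\ge1/K$. Hence

$$\|y-x-e\|_1\le K\|e\|\,\|x+e-x^*\| .$$

Replace the increments of $f$ and the $g_j$ from $x$ to $y$ by their derivatives at $x^*$ applied to $y-x$. By (C1), bounded degree and the Cauchy–Schwarz inequality, the errors sum to at most $C\|e\|(\|x-x^*\|+\|e\|)$. Replacing $y-x$ by $e$ adds at most $C\|y-x-e\|_1$. □

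**LEMMA 6.2.** *There are $\rho\le C$ and $\sigma\in[1/C,1/4]$ with the following property. Put $\mu=1/(2K)$ and $F_\lambda=f+\lambda\cdot g+\rho\|g\|^2$. For $\lambda\in[-K,K]^m$ and $u=\lambda-\lambda^*$,*

$$F_\lambda(x)-f^*\ge\mu\|x-x^*\|^2+\|g(x)\|^2+u\cdot g(x)\quad\text{for all }x\in X, \tag{9}$$

$$F_\lambda(y)-f^*+\mu\|y-x^*\|^2\le-\sigma\|u\|^2\quad\text{for some }y\in X. \tag{10}$$

*Proof.* Apply Lemma 6.1 with $v=-g(x)$, and then (C2) at the resulting point. This gives

$$\|x-x^*\|^2/K\le f(x)-f^*+\lambda^*\cdot g(x)+C\|g(x)\|\big(\|x-x^*\|+\|g(x)\|\big).$$

Young's inequality yields (9) for a suitable ρ.

Next apply Lemma 6.1 at $x^*$ with $v=-\tau u$. Since $\|\lambda\|_\infty\le K$ and $\|g(y)\|\le C\|y-x^*\|$, the left side of (10) is at most $(-\tau+C\tau^2)\|u\|^2$. Take $\tau=1/(2C)$. □

**THEOREM 6.3.** *Assume (C1)–(C3), and let $G$ and ε be as in Theorem 5.4. Within the operation counts of that theorem, with κ replaced by $K^{O(1)}$, one can find $x\in X$ and a number $\mathrm{LB}$ with*

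$$\|x-x^*\|^2+\|g(x)\|^2\le\varepsilon n,\qquad f^*-\varepsilon n\le\mathrm{LB}\le f^* .$$

*Proof.* Choose $L\le C$ so that (1) holds for all $F_\lambda$ with $\lambda\in[-K,K]^m$, and choose $\delta\ge1/C$ with $68\delta L\le\mu/2$. Start at a vertex of $X$ with $\lambda=0$. Apply rounds to $F_\lambda/L$, halving $h$ after every $\lceil2/\sigma\rceil$ rounds. Between rounds, replace λ by the projection $\lambda^+$ of $\lambda+g(x)$ onto $[-K,K]^m$.

At each such update, add $(K/L)\sum_j|\lambda_j^+-\lambda_j|$ to $\omega_B$, summing over the constraints that involve $B$, and mark pairs as before. Proposition 4.1 remains valid. Indeed, define ψ in its proof with the current objective at $x$ and the earlier objective at $x'$. Its partial derivatives are still bounded by the advance of $\omega_B$, so (8) holds.

*Convergence:* At the end of a round, apply (6) with the point $y$ of (10). Using $\|y-x\|^2\le2\|y-x^*\|^2+2\|x-x^*\|^2$, we get

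$$F_\lambda(x)-f^*\le-\sigma\|u\|^2+\tfrac\mu2\|x-x^*\|^2+\tfrac12nh^2 . \tag{11}$$

Together with (9), this gives

$$\tfrac\mu2\|x-x^*\|^2+\|g(x)\|^2+u\cdot g(x)+\sigma\|u\|^2\le\tfrac12nh^2 . \tag{12}$$

Therefore

$$\|\lambda^+-\lambda^*\|^2\le\|u+g(x)\|^2\le(1-2\sigma)\|u\|^2+nh^2 .$$

If $\|u\|^2/(nh^2)$ equals $a$ when a resolution is first used, it stays below $a+1/(2\sigma)$ at that resolution. It is at most $a/2+2/\sigma$ when the next resolution is first used. Initially $a\le K^2$, because (C3) gives $m\le n$. So $\|u\|^2\le Cnh^2$ throughout. By (11) and (12), the quantities $\|x-x^*\|^2$, $\|g(x)\|^2$ and $F_\lambda(x)-f^*$ are at most $Cnh^2$ at the end of each round.

*Work:* By (9),

$$F_\lambda(z)\ge f^*-\tfrac14\|u\|^2+\mu\|z-x^*\|^2\quad\text{on }X. \tag{13}$$

Also $F_{\lambda^+}(x)\le F_\lambda(x)+\|g(x)\|^2$. So each round after the first decreases its objective by at most $Cnh^2$. The same holds for the first round by (C1). A multiplier update advances the counters by at most $Ck\|g(x)\|_1\le Cknh$ in total. The count in Proposition 4.2 therefore applies.

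*Lower bound:* Let LB be $L$ times the bound (4) for $F_\lambda/L$ at the end of the last round. Then $\mathrm{LB}\le F_\lambda(x^*)=f^*$. Proposition 3.3 and (13) give $\mathrm{LB}\ge f^*-Cnh^2$. Stop when $Ch^2\le\varepsilon$. □

## 7. Limits of Refinement

We now show that no method, with or without branching, can do substantially better than Theorem 5.4. We assume the *nonuniform exponential time hypothesis* in this form: there is $\gamma>0$ such that, for every sufficiently large $m$, no Boolean circuit of size $2^{\gamma m}$ decides the satisfiability of all 3-CNF formulas with $m$ clauses.

The difficulty is that the hard instances must be well conditioned. We first give a formula a discrete version of (2), and then embed the result in a prescribed graph.

### 7.1. STIFF BOOLEAN SYSTEMS

A set of Boolean constraints is *$A$-stiff*, where $A\ge1$, if it is unsatisfiable or if every assignment violating $v$ constraints is within Hamming distance $Av$ of a solution. It is *sparse* if each constraint has one to three variables and each variable occurs in one to three constraints.

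Paradise (2020) obtained constant stiffness with polynomial size. We need nearly linear size but can accept weaker stiffness. The construction uses standard arithmetization (Babai et al., 1991; Ben-Sasson and Sudan, 2008) and the following result of Viderman (2015, Theorem 3.2, applied repeatedly).

*Let a linear code have relative distance at least 1/2, and let $M\ge3$. The relative distance of an $M$-dimensional table from the $M$th tensor power of the code is at most $C_M$ times the fraction of axis-parallel two-dimensional planes on which the table is not in the second tensor power.*

**LEMMA 7.1.** *For each $\zeta>0$, a 3-CNF formula with $m$ clauses can be transformed in polynomial time into a sparse $O(m^\zeta)$-stiff system of size $O(m^{1+\zeta})$ with the same number of solutions.*

*Proof.* Fix $M\ge3$. Let $R=\lceil(3m)^{1/M}\rceil$ and $S=\{0,\dots,R-1\}$, and take a prime field $\mathbb F$ with $10MR\le|\mathbb F|\le20MR$. Constant factors below may depend on $M$, but the exponents in $R^{O(1)}$ do not.

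*Equations along lines:* Index the $3m$ occurrences of variables by points of $S^M$. Record their values in a table $u$, with zeros at unused points. Let $\pi_1$ cyclically permute the occurrences of each variable, and let $\pi_2$ cyclically permute those in each clause. Satisfying assignments correspond to tables with $u^2=u$ and $u=u\circ\pi_1$ that satisfy, at each $z$, an equation of degree at most three in $u(z)$, $u(\pi_2z)$ and $u(\pi_2^2z)$.

By König's edge colouring theorem and induction, every permutation of $S^M$ is a product of $2M-1$ permutations that each change only one coordinate. Factor $\pi_1$, $\pi_2$ and $\pi_2^2$ in this way, and introduce a table for each partial product. We obtain $O(1)$ tables $u_a$ and, at each $z\in S^M$, $O(1)$ equations

$$P_b\big(z;\ (u_a(z^{i\to t}))_{a,\ i\le M,\ t\in S}\big)=0$$

of degree at most three in the entries. Here $z^{i\to t}$ is $z$ with coordinate $i$ replaced by $t$.

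*Polynomial identities:* Interpolate the tables, and the coefficients of the $P_b$, by polynomials of degree less than $R$ in each coordinate of $z$. Let $Y(\xi)=\prod_{t\in S}(\xi-t)$. By successive division, the equations hold on $S^M$ if and only if there are polynomials $v_{b,i}$ with

$$P_b\big(z;(u_a(z^{i\to t}))\big)=\sum_{i=1}^M Y(z_i)\,v_{b,i}(z). \tag{14}$$

We require $v_{b,i}$ to have degree less than $R$ in $z_1,\dots,z_{i-1}$ and less than $4R$ in the other coordinates. This determines it uniquely.

Treat the $u_a$ and $v_{b,i}$ as unknown tables on $\mathbb F^M$, subject to three kinds of checks:

- on each axis-parallel plane, each table has degree less than $4R$ in both coordinates;
- on each axis-parallel line, each table has degree less than $R$ if this is required in that direction;
- at each point of $\mathbb F^M$, the equations (14) hold.

The tuples of tables passing all checks correspond bijectively to satisfying assignments. A check reads $O(R^2)$ entries, and an entry is read by $O(R)$ checks.

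*Stiffness:* Suppose that the formula is satisfiable and that a tuple fails $e$ checks. By Viderman's theorem, changing $O(R^2e)$ entries makes all tables polynomials of degree less than $4R$ in each coordinate. The new tuple fails $O(R^3e)$ checks. If it fails none, it is a solution.

Otherwise it violates a degree requirement, or it meets them all and violates an identity (14). Apply the Schwartz–Zippel lemma to an offending coefficient in the first case, and to the identity in the second. In both cases at least $|\mathbb F|^{M-1}/2$ checks fail. Then $e=\Omega(R^{M-4})$, and the total number of entries is $O(R^4e)$. Thus some solution is always within $O(R^4e)$ entries of the original tuple.

*Boolean form:* Write the entries in binary. Implement each check by a circuit with $R^{O(1)}$ gates of fan-in two that rejects invalid encodings. Introduce a variable and a constraint for each gate, and require each output to be true. Replace each variable with more than three occurrences by a chain of copies linked by equalities. This preserves the number of solutions.

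Given an assignment violating $v$ constraints, read the entries from their first copies, treating invalid encodings as zero. All but $O(Rv)$ checks have no violation in their circuit or input chains. These checks have valid inputs and are passed. So the encodings of all but $R^{O(1)}v$ entries agree with some solution. A Boolean variable can differ from that solution only if its chain or circuit involves one of the remaining entries or a violated constraint. The system is therefore $R^{O(1)}$-stiff, and its size is $R^{M+O(1)}$. Take $M$ large. □

### 7.2. EMBEDDING IN A GIVEN GRAPH

We use the following consequence of the approximate max-flow min-cut theorem (Leighton and Rao, 1999; see Marx, 2010, Section 3).

*An $n$-vertex graph of treewidth $t\ge1$ has a vertex set $W$ and, for each $a,b\in W$, a distribution on paths from $a$ to $b$, with this property: for independent uniform $a,b\in W$, each vertex lies on the random path with probability at most $\pi=O((\log n)/t)$.*

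These distributions have a description of polynomial size. It depends only on the graph and will be built into our circuits.

**LEMMA 7.2.** *Fix $\zeta>0$. Let $G$ have treewidth $t$ and a sufficiently large number $n$ of vertices, and let a sparse $A$-stiff system of size at most $tn^{-\zeta}$ be given. Given the path distributions, a randomized polynomial-time procedure produces, with probability at least 1/2, a function $f$ on $[0,1]^n$ with these properties:*

*(i) its interaction graph is a subgraph of $G$, its terms come from a fixed finite list of rational functions, and $L=O(1)$;*

*(ii) if the system is unsatisfiable, then $f\ge1$;*

*(iii) otherwise $f^*=0$, the minimizers correspond bijectively to the solutions, and $\kappa=O(An(\log n)/t)$.*

*Proof. Routing:* The random path has at most $n\pi$ vertices on average. Call $a\in W$ *good* if this average, conditioned on starting at $a$, is at most $2n\pi$. At least half of $W$ is good. Place each variable and each constraint at an independent, uniformly chosen good vertex.

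Suppose that a variable at $a$ occurs in a constraint at $a'$. Draw a uniform $b\in W$ and paths from $a$ and $a'$ to $b$, conditioned on their having at most $\ell=8n\pi$ vertices in total. By Markov's inequality, this condition has probability at least 1/2. The two paths contain a route from $a$ to $a'$, and the route passes through any given vertex with probability at most $8\pi$.

The occurrences split into three matchings between variables and constraints, and the routes of one matching are independent. The probability that some vertex lies on $j$ routes of one matching is at most $3n(8\pi tn^{-\zeta})^j$. This tends to zero for $j=\lceil2/\zeta\rceil$. So we may assume that every vertex lies on $O(1)$ routes.

*Copying:* Put a copy of the variable at each vertex of each route. Require equality between the variable and the first copy, and between consecutive copies. Impose the original constraints on the last copies. Give each unused vertex one bit, constrained to be zero. Every vertex now holds $O(1)$ bits, and every constraint concerns one vertex or two adjacent vertices.

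The new system is $O(A\ell)$-stiff. Indeed, if $v$ of its constraints are violated, the original variables violate at most $v$ original constraints, so they are within $Av$ of a solution when one exists. A copy can differ from that solution only on a route that starts at a wrong variable or contains a violated equality.

*Smoothing:* Identify the states of each vertex with equally spaced points $a\in[0,1]$. Let $\ell_a$ be the corresponding Lagrange polynomials. For $x\in[0,1]^n$, choose states $z_i$ independently, with

$$\Pr(z_i=a)=\frac{\ell_a(x_i)^2}{\sum_{a'}\ell_{a'}(x_i)^2}.$$

The denominator is positive because the $\ell_a$ sum to one. Let $v(z)$ be the number of violated constraints, and put

$$f(x)=\mathbb E\big[v(z)+\|x-z\|^2\big].$$

Properties (i) and (ii) are immediate. If the set Σ of solutions is nonempty, then $f$ vanishes on Σ, and

$$\operatorname{dist}(x,\Sigma)^2\le2\,\mathbb E\|x-z\|^2+2\,\mathbb E\operatorname{dist}(z,\Sigma)^2\le O(A\ell)\,f(x).$$

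This proves (iii). □

### 7.3. OPTIMALITY AND CLASSIFICATION

In this subsection time means bit complexity, and the terms are rational functions of arbitrary fixed degree. The notation poly stands for a polynomial in the input length and $\log(1/\varepsilon)$.

**THEOREM 7.3.** *Assume the nonuniform exponential time hypothesis. Consider the problem of finding $x$ with $f(x)-f^*\le\varepsilon nL$ under (1) and (2), with $L$ and κ given. Even if the minimizer is promised to be unique, there is no algorithm with running time*

*(a) $2^{O(\kappa^a)}\,\mathrm{poly}$ on subgraphs of the $d$-dimensional grid, for any $d\ge2$ and $0<a<d-1$;*

*(b) $2^{O(\kappa^a)}\,\mathrm{poly}$ on planar graphs of degree at most four, for any $0<a<1$;*

*(c) $2^{\kappa^{O(1)}}\mathrm{poly}$ on a subgraph-closed class of bounded degree without strongly sublinear separators.*

*Proof.* Fix a small $\zeta>0$. Let $G$ have $n$ vertices and treewidth $t\ge\sqrt n$, with $n$ large. Put $m=\lfloor tn^{-3\zeta}\rfloor$. Lemmas 7.1 and 7.2 turn a formula with at most $m$ clauses into a function $f$ on $G$. If the formula is unsatisfiable, then $f\ge1$. If it is uniquely satisfiable, then $f$ has a unique minimizer, $f^*=0$, and (2) holds with

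$$\kappa=n^{1+2\zeta}/t .$$

Run the supposed algorithm with $\varepsilon=1/(2nL)$, for at most its stated time. Accept if it returns a point with $f(x)<1$.

For the $d$-dimensional grid of side $R$ we have $n=R^d$ and $t=\Theta(R^{d-1})$. Hence $m=\Theta(R^{d-1-3d\zeta})$ and $\kappa=O(R^{1+2d\zeta})$. If $a<d-1$ and ζ is small, then $\kappa^a=o(m)$. This covers (a), and (b) is the case $d=2$.

In case (c), the class contains arbitrarily large graphs with $t\ge n^{1-\zeta}$. For these, $\kappa\le n^{3\zeta}$ and $m\ge\lfloor n^{1-4\zeta}\rfloor$. Any given power of κ is then $o(m)$ for small ζ.

In each case we obtain, for infinitely many $m$, randomized circuits of size $2^{o(m)}$ for formulas with at most $m$ clauses. They reject all unsatisfiable formulas and accept uniquely satisfiable ones with probability bounded away from zero.

It remains to remove uniqueness. Fix $\xi>0$. The isolation lemma of Calabro et al. (2008) and the sparsification lemma of Impagliazzo et al. (2001) turn a 3-CNF formula with $m'$ clauses, in randomized time $O(2^{\xi m'})$, into a list of 3-CNF formulas with at most $C_\xi m'$ clauses each. If the original is unsatisfiable, so is every formula in the list. Otherwise one of them is uniquely satisfiable with probability at least 1/2.

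Take $\xi=\gamma/4$ and $m'=\lfloor m/C_\xi\rfloor$. Repeat the whole procedure polynomially many times and fix the random bits. This gives circuits of size less than $2^{\gamma m'}$ for infinitely many $m'$, contrary to the hypothesis. □

Theorems 5.4(c) and 7.3(c) together give the classification.

**COROLLARY 7.4.** *Assume the nonuniform exponential time hypothesis, and let $\mathcal G$ be a subgraph-closed class of bounded degree. Global minimization over a box under (1) and (2), with $L$ and κ given and interaction graph in $\mathcal G$, is possible in time $2^{\kappa^{O(1)}}\mathrm{poly}$ if and only if $\mathcal G$ has strongly sublinear separators.*

## 8. Conclusion

For problems of bounded degree with quadratic growth, refinement can replace branching on every class of interaction graphs with strongly sublinear separators. On meshes and minor-free graphs, the cost for a fixed condition number is linear in the number of variables and in the number of digits required. A unique minimizer is certified at the same cost. Under the nonuniform exponential time hypothesis, the powers of κ in the exponents cannot be lowered for planar graphs or for meshes of dimension at least two, and no other subgraph-closed class of bounded degree admits a bound of this form.

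The growth condition is a real restriction. The number κ is large when a distant point is nearly optimal, and it grows under mesh refinement for discretized elliptic problems. The constants have not been optimized, and no computational experiments are reported. Since the bound (4) is valid without any growth assumption, it can also be used at the nodes of an ordinary branch and bound tree.

## References

1. Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998), A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Theoretical advances, *Computers & Chemical Engineering* 22, 1137–1158.
2. Angelidakis, H., Awasthi, P., Blum, A., Chatziafratis, V. and Dan, C. (2019), Bilu–Linial stability, certified algorithms and the independent set problem. In: *Proceedings of ESA 2019*.
3. Babai, L., Fortnow, L., Levin, L.A. and Szegedy, M. (1991), Checking computations in polylogarithmic time. In: *Proceedings of STOC 1991*.
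4. Baker, B.S. (1994), Approximation algorithms for NP-complete problems on planar graphs, *Journal of the ACM* 41, 153–180.
5. Ben-Sasson, E. and Sudan, M. (2008), Short PCPs with polylog query complexity, *SIAM Journal on Computing* 38, 551–607.
6. Bhathena, A., Fattahi, S., Gómez, A. and Küçükyavuz, S. (2026), Solving convex quadratic optimization with indicators over structured graphs, arXiv:2603.02103.
7. Bienstock, D. and Muñoz, G. (2018), LP formulations for polynomial optimization problems, *SIAM Journal on Optimization* 28, 1121–1150.
8. Bodlaender, H.L., Drange, P.G., Dregi, M.S., Fomin, F.V., Lokshtanov, D. and Pilipczuk, M. (2016), A $c^kn$ 5-approximation algorithm for treewidth, *SIAM Journal on Computing* 45, 317–378.
9. Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008), The complexity of Unique k-SAT: an isolation lemma for k-CNFs, *Journal of Computer and System Sciences* 74, 386–393.
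10. Del Pia, A. and Khajavirad, A. (2026), Treewidth and the complexity of box-constrained quadratic programs, arXiv:2609.35595.
11. Du, K. and Kearfott, R.B. (1994), The cluster problem in multivariate global optimization, *Journal of Global Optimization* 5, 253–265.
12. Dujmović, V., Esperet, L., Morin, P., Walczak, B. and Wood, D.R. (2022), Clustered 3-colouring graphs of bounded degree, *Combinatorics, Probability and Computing* 31, 123–135.
13. Dvořák, Z. (2016), Sublinear separators, fragility and subexponential expansion, *European Journal of Combinatorics* 52, 103–119.
14. Dvořák, Z. (2022), On weighted sublinear separators, *Journal of Graph Theory* 100.
15. Dvořák, Z. and Norin, S. (2016), Strongly sublinear separators and polynomial expansion, *SIAM Journal on Discrete Mathematics* 30, 1095–1101.
16. Friggstad, Z., Khodamoradi, K. and Salavatipour, M.R. (2019), Exact algorithms and lower bounds for stable instances of Euclidean k-means. In: *Proceedings of SODA 2019*.
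17. Grohe, M. and Marx, D. (2009), On tree width, bramble size, and expansion, *Journal of Combinatorial Theory, Series B* 99, 218–228.
18. Impagliazzo, R., Paturi, R. and Zane, F. (2001), Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530.
19. Klein, P., Plotkin, S.A. and Rao, S. (1993), Excluded minors, network decomposition, and multicommodity flow. In: *Proceedings of STOC 1993*.
20. Leighton, T. and Rao, S. (1999), Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *Journal of the ACM* 46, 787–832.
21. Lipton, R.J. and Tarjan, R.E. (1980), Applications of a planar separator theorem, *SIAM Journal on Computing* 9, 615–627.
22. Maranas, C.D. and Floudas, C.A. (1994), Global minimum potential energy conformations of small molecules, *Journal of Global Optimization* 4, 135–170.
23. Marx, D. (2007), On the optimality of planar and geometric approximation schemes. In: *Proceedings of FOCS 2007*.
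24. Marx, D. (2010), Can you beat treewidth? *Theory of Computing* 6, 85–112.
25. Meyer, C.A. and Floudas, C.A. (2005), Convex underestimation of twice continuously differentiable functions by piecewise quadratic perturbation: spline αBB underestimators, *Journal of Global Optimization* 32, 221–258.
26. Na, S., Shin, S., Anitescu, M. and Zavala, V.M. (2022), On the convergence of overlapping Schwarz decomposition for nonlinear optimal control, *IEEE Transactions on Automatic Control* 67; arXiv:2005.06674.
27. Nagarajan, H., Lu, M., Wang, S., Bent, R. and Sundar, K. (2019), An adaptive, multivariate partitioning algorithm for global optimization of nonconvex programs, *Journal of Global Optimization* 74, 639–675.
28. Paradise, O. (2020), Smooth and strong PCPs. In: *Proceedings of ITCS 2020*.
29. Plotkin, S., Rao, S. and Smith, W.D. (1994), Shallow excluded minors and improved graph decompositions. In: *Proceedings of SODA 1994*.
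30. Rockafellar, R.T. (1974), Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM Journal on Control* 12, 268–285.
31. Romero, M., Wrochna, M. and Živný, S. (2023), Pliability and approximating Max-CSPs, *Journal of the ACM* 70.
32. Shin, S., Anitescu, M. and Zavala, V.M. (2022), Exponential decay of sensitivity in graph-structured nonlinear programs, *SIAM Journal on Optimization* 32; arXiv:2101.03067.
33. Viderman, M. (2015), A combination of testability and decodability by tensor products, *Random Structures & Algorithms* 46; theorem numbering as in arXiv:1105.5806.
34. Wechsung, A., Schaber, S.D. and Barton, P.I. (2014), The cluster problem revisited, *Journal of Global Optimization* 58, 429–438.
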